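# CORNERS AND THE INNER TOLERANCE OF THE INEXACT UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner iteration of the Uzawa algorithm is often stopped when the Euclidean norm of its residual has dropped by a factor $\tau$. We determine the resulting convergence factor, in the worst case over all inner solvers, for the Stokes equations on a polygon. The discretization is stable, with continuous piecewise linear pressures on quasi-uniform meshes of width $h$, and the preconditioner is a mass matrix. For $\tau=h^\theta$ with $0<\theta\le1$, the factor is asymptotically the larger of the factor of the exact algorithm and an explicit function of $\theta$, the step length and the angles. No fixed tolerance gives a mesh-independent worst-case rate. On a convex polygon, for small $\tau\ge h$, the factor is less than one by an amount of order $\log\tau/\log h$. With a reentrant corner, every fixed tolerance permits divergence on fine meshes. In that case, for generic data and small $\tau$, Gauss–Seidel and conjugate residual inner iterations make the error grow linearly for at least of order $\log(1/h)$ steps. Finally, if the residual is scaled by the distance to the boundary, a small fixed tolerance gives nearly the exact rate for every inner solver, in two and three dimensions.

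**Key words.** saddle point, Uzawa, inner/outer, stopping criterion, Stokes, corner singularity

**AMS subject classifications.** 65F10, 65N22, 65N30

## 1. Introduction.

Mixed discretizations of the Stokes equations on a mesh of width $h$ produce systems

$$\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix}\tag{1}$$

with symmetric blocks $A>0$ and $C\ge0$. Let $S=BA^{-1}B^T+C$, let $Q$ be a symmetric positive definite preconditioner for $S$, and let $\alpha>0$. We study the inexact Uzawa algorithm with a relative residual test:

$$\begin{aligned}&\textbf{for }k=0,1,\dots\textbf{ do}\\ &\qquad b_k=f-B^Tp_k-Au_k\\ &\qquad\text{Find }x_k\text{ whose residual }\delta_k=Ax_k-b_k\text{ satisfies }\|\delta_k\|_2\le\tau\|b_k\|_2\\ &\qquad u_{k+1}=u_k+x_k,\qquad p_{k+1}=p_k+\alpha Q^{-1}(Bu_{k+1}-Cp_k)\\ &\textbf{enddo}\end{aligned}\tag{2}$$

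A *run* is any sequence satisfying (2); nothing else is assumed about the inner solver. With exact solves, the convergence factor is the spectral radius $\rho_h$ of $I-\alpha Q^{-1}S$. For the inexact algorithm we define

$$\rho_h(\tau)=\sup\ \limsup_{k\to\infty}\big(\|u-u_k\|_2+\|p-p_k\|_2\big)^{1/k},$$

where the supremum is over all data, initial guesses and runs. Our question is how small $\tau$ must be for $\rho_h(\tau)$ to be less than one, to stay away from one as $h\to0$, or to be close to $\rho_h$.

Elman and Golub [6] showed that an arbitrary inner solver can nearly reproduce the exact rate. Their test compares $\|\delta_k\|_2$ with the residual of the divergence equation, and it can call for a relative reduction of order $h$. Bramble, Pasciak and Vassilev [3] proved that a fixed relative accuracy suffices if it is measured in the energy norm; see Hu and Zou [11] and Bacuta [2] for refinements. The energy norm of the error can be estimated when a spectrally equivalent preconditioner for $A$ is at hand, but an arbitrary solver does not supply it. Passing from the Euclidean test to the energy test costs a factor $\kappa(A)^{1/2}$, so this theory covers (2) only for $\tau=O(h)$. Güttel and Nyman [8] treat residual tolerances for flexible GMRES in a general algebraic setting, and Wathen [16] discusses the choice of norm in stopping tests. To our knowledge, the behavior of (2) for the Stokes equations has not been determined for $h\ll\tau<1$.

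We show that in this range it is governed by the corners of the domain. The results below use the assumptions of §3: a stable discretization with continuous piecewise linear pressures, quasi-uniform meshes, a consistent or lumped mass matrix $Q$, and a fixed $\alpha$ for which the exact algorithm converges uniformly in $h$. For a polygon and $s,\theta\in[0,1]$, put

$$G(s)=\max_\omega\frac{s\,|\sin\omega|}{\sin s\omega},\qquad \Phi(\theta)=1-\frac\alpha2\big(1-G(1-\theta)\big).\tag{3}$$

The maximum is over the interior angles, $G(0)$ is defined by continuity, and $G(s)=\infty$ if $s\omega\ge\pi$ for some angle. The main result, Theorem 4.2, is

$$\rho_h(h^\theta)=\max\{\rho_h,\Phi(\theta)\}+o(1),\qquad h\to0,\quad 0<\theta\le1.$$

On an L-shaped domain, for example, the threshold between convergence and possible divergence is $\theta=0.4555\ldots$. On convex polygons the law extends to small fixed tolerances (Theorem 4.4). For the unit square, the model problem of [6], it gives

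$$1-\rho_h(\tau)\sim\frac\alpha2\,\frac{\log(1/\tau)}{\log(1/h)}\qquad\text{as }\tau\to0\text{ and }\frac{\log\tau}{\log h}\to0 .$$

These are worst-case statements, but ordinary solvers are affected too. Given a reentrant corner, generic data and any sufficiently small fixed $\tau$, Gauss–Seidel and conjugate residual inner iterations cause a transient growth of the error that is unbounded as $h\to0$ (Theorem 5.2). There is also a simple remedy. If each component of the residual is multiplied by $h$ plus the distance of its node from the boundary, then a tolerance independent of $h$ gives nearly the exact rate on every Lipschitz polygon or polyhedron (Theorem 6.2).

Several of our tools are known. Section 2 uses the small gain and stability radius arguments of control theory [10], which were applied to inexact iterations in [13]. The link between the exact Uzawa algorithm and the Cosserat spectrum, and the essential spectrum produced by corners, are due to Crouzeix [5] and to Costabel, Crouzeix, Dauge and Lafranche [4]. That spectrum corresponds to $\theta=1$ in (3). We also use Kondrat'ev's theory [12], [14] and the localization technique of Nitsche and Schatz [15]; cf. [1].

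In §2 we reduce the problem to estimates for a rational matrix function, and in §3 we relate that function to a boundary value problem. The convergence factors are computed in §4. Classical inner iterations are treated in §5, and the scaled test in §6.

## 2. The inexact Uzawa algorithm.

In this section the test in (2) may use any inner product norm $|\cdot|$. Every run satisfies

$$\begin{aligned}Au_{k+1}&=f-B^Tp_k+\delta_k,\\ p_{k+1}&=p_k+\alpha Q^{-1}\big(BA^{-1}(f+\delta_k)-Sp_k\big),\\ b_{k+1}&=-\delta_k-B^T(p_{k+1}-p_k).\end{aligned}\tag{4}$$

The errors $e_k=u-u_k$ and $\epsilon_k=p-p_k$ therefore obey

$$\epsilon_{k+1}=(I-\alpha Q^{-1}S)\epsilon_k-\alpha Q^{-1}BA^{-1}\delta_k,\qquad Ae_{k+1}=-B^T\epsilon_k-\delta_k.\tag{5}$$

Throughout the paper, the complex variables $z$, $\sigma$ and $\mu$ are related by

$$z=1-\alpha\sigma,\qquad\mu=1-2\sigma .$$

We set

$$H(\sigma)=B^T(S-\sigma Q)^{-1}BA^{-1},\qquad T(z)=z^{-1}\big(I+(z-1)H(\sigma)\big).$$

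Both functions are analytic for $|z|>\rho_h$, including $z=\infty$.

**Lemma 2.1.** *Let $\hat\rho>\rho_h$, and suppose that $\tau|T(z)|\le\frac12$ on the circle $|z|=\hat\rho$. Then $\rho_h(\tau)\le\hat\rho$. If $u_0=0$ and $p_0=0$, then*

$$|b_k|\le2\hat\rho^{\,k}\Big(1+\max_{|z|=\hat\rho}|H(\sigma)|\Big)|f|.$$

*Proof.* By (4), $b_k=b_k^0-\sum_{j=1}^kT_j\delta_{k-j}$, where $T(z)=\sum_{j\ge1}T_jz^{-j}$ and $b^0$ is the sequence produced by exact solves. Let $|b|_{(n)}^2=\sum_{k\le n}\hat\rho^{-2k}|b_k|^2$. Parseval's identity, applied to the truncated sequence $\delta$, gives

$$|b|_{(n)}\le|b^0|_{(\infty)}+\max|T|\;|\delta|_{(n)}\le|b^0|_{(\infty)}+\tfrac12|b|_{(n)} .$$

Here $|b^0|_{(\infty)}$ is finite because $\hat\rho>\rho_h$. Hence $b_k$ and $\delta_k$ are $O(\hat\rho^k)$, and by (5) so are the errors. For zero initial guesses $\sum b_k^0z^{-k}=(I-H(\sigma))f$, which gives the last assertion. ∎

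**Lemma 2.2.** *Suppose that $T(z)$ is defined and that a complex vector $\xi\ne0$ satisfies*

$$|\operatorname{Re}(c\xi)|\le\tau\,|\operatorname{Re}(c\,T(z)\xi)|\qquad\text{for all }c\in\mathbb C .$$

*Then $\rho_h(\tau)\ge|z|$, and a run with factor $|z|$ is produced by a fixed real linear inner solver.*

*Proof.* After multiplying $\xi$ by a scalar, we may assume that $\operatorname{Re}(T(z)\xi)\neq0$. Take $f=0$ and $q=(S-\sigma Q)^{-1}BA^{-1}\xi$. The sequences

$$\delta_k=z^k\xi,\quad p_k=z^kq,\quad u_k=z^{k-1}A^{-1}(\xi-B^Tq),\quad b_k=-z^kT(z)\xi$$

satisfy (4). Their real parts pass the test, and they form a run with factor $|z|$. The map $-\operatorname{Re}(cT(z)\xi)\mapsto\operatorname{Re}(c\xi)$ is well defined and linear. Extended by zero on the orthogonal complement, it is a real matrix $E$ with $|E|\le\tau$. The solver is $b\mapsto A^{-1}(I+E)b$. ∎

## 3. Model problem: The discrete Stokes equations.

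Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polygon, with $d=2$. In §6 it may also be a polyhedron, with $d=3$. We write $(\cdot,\cdot)$ for the $L^2$ pairing, extended bilinearly to complex functions, and $\|\cdot\|$ for the $L^2$ norm. Constants implied by $\lesssim$, $\gtrsim$ and $\simeq$ never depend on $h$.

The meshes are simplicial, shape regular and quasi-uniform. Pressures are continuous and piecewise linear with mean zero. Velocities vanish on $\partial\Omega$ and are Lagrange elements of a fixed degree, on the same mesh or on its uniform refinement, with nodal basis $\{\phi_i\}$. We identify finite element functions with their coefficient vectors, and define

$$v^TAu=(\nabla u,\nabla v),\qquad q^TBv=-(q,\operatorname{div}v),\qquad q^TCp=\beta h^2(\nabla p,\nabla q),$$

with $\beta\ge0$ fixed. The matrix $Q$ is the consistent or the lumped pressure mass matrix. The lumped matrix is a constant multiple of the diagonal preconditioner in [6]. Element by element, and hence globally,

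$$|q^TCp|+|q^TQp-(p,q)|\lesssim h^2\|\nabla p\|\,\|\nabla q\|\lesssim h\|\nabla p\|\,\|q\|.\tag{6}$$

We assume that the spectrum of $Q^{-1}S$ lies in a fixed interval $[\gamma^2,\Gamma^2]$ with $\gamma>0$, and that $\alpha\in(0,2/\Gamma^2)$ is fixed. Thus $\sup_h\rho_h<1$. Both discretizations in [6] and the Taylor–Hood element are examples. These assumptions are in force from now on.

For a function $F$, let $[F]$ be the load vector with entries $(F,\phi_i)$, and put $|b|_h=h^{-d/2}\|b\|_2$. Then

$$B^Tq=[\nabla q],\qquad|[F]|_h\lesssim\|F\|,\qquad\|v\|_2\|b\|_2\simeq\|v\|\,|b|_h.\tag{7}$$

Conversely, a local dual basis represents every vector $b$ as $[F]$ with $\|F\|\lesssim|b|_h$.

The continuous Schur complement $\mathcal S=\operatorname{div}\Delta^{-1}\nabla$, where $\Delta$ is the Dirichlet Laplacian, is self-adjoint on the functions in $L^2$ with mean zero. It has the eigenvalue $1$, with eigenfunctions $\Delta\psi$ for $\psi\in C_c^\infty(\Omega)$. The discrete Rayleigh quotients of the interpolants of a smooth pressure converge to the continuous one. Therefore

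$$|1-\alpha|\le\rho_*:=\|I-\alpha\mathcal S\|\le\liminf_{h\to0}\rho_h<1.\tag{8}$$

In particular $\alpha<2$.

We have $H(\sigma)[F]=B^Tp_h$, where $p_h=(S-\sigma Q)^{-1}BA^{-1}[F]$. This is the finite element pressure for the problem

$$-\Delta u+\nabla p=F,\qquad\operatorname{div}u=\sigma p,\qquad u\in H_0^1(\Omega)^d,\quad\int_\Omega p=0.\tag{9}$$

In the rest of §§3–4, $(u,p)$ denotes a solution of (9). The problem is well posed when $\sigma$ is outside the spectrum of $\mathcal S$. We call $\sigma$, which may vary with $h$, *separated* if it stays bounded and keeps a fixed positive distance from the spectrum of $Q^{-1}S$. This is the case when $z$ is bounded and $|z|\ge\rho_h+\varepsilon$.

Let $r$ be the distance to the nearest vertex of the polygon, and put

$$N_s(u,p)=\|r^{1-s}D^2u\|+\|r^{1-s}\nabla p\|.$$

**Lemma 3.1.** *Let $\sigma$ be separated and let $(u,p)$ solve (9) with $F\in L^2$. Uniformly for $s$ in compact subsets of $(0,1]$,*

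$$\|p-p_h\|+h\,|H(\sigma)[F]|_h\lesssim h^sN_s(u,p).$$

*Proof.* Let $\tilde u$ be the piecewise linear interpolant of $u$, and $\tilde p$ the Clément interpolant of $p$. In two dimensions $W^{1,1}\subset L^2$ and $W^{2,1}\subset C^0$. By scaling, the $L^2$ norms of $\nabla(u-\tilde u)$, $p-\tilde p$ and $h\nabla\tilde p$ on an element are bounded by a constant times the $L^1$ norms of $D^2u$ and $\nabla p$ on its patch. The $L^2$ norm of $r^{s-1}$ on any patch is $O(h^s)$. The Cauchy–Schwarz inequality thus gives

$$\|\nabla(u-\tilde u)\|+\|p-\tilde p\|+h\|\nabla\tilde p\|\lesssim h^sN_s,$$

and this remains true after the mean of $\tilde p$ is subtracted.

Put $v_h=A^{-1}([F]-B^T\tilde p)$. Then $\|\nabla(u-v_h)\|\le\|\nabla(u-\tilde u)\|+\|p-\tilde p\|$. For every discrete pressure $q$,

$$q^T(S-\sigma Q)(p_h-\tilde p)=(q,\operatorname{div}(u-v_h))-q^TC\tilde p+\sigma\big(q^TQ\tilde p-(q,p)\big).$$

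By (6), the right side is $O(h^sN_s\|q\|)$. Separation gives $\|p_h-\tilde p\|\lesssim h^sN_s$. The inverse inequality and (7) complete the proof. ∎

Now consider a corner of angle $\omega$, with polar coordinates $\zeta=re^{i\vartheta}$, $|\vartheta|<\omega/2$. Substituting $(r^\lambda U(\vartheta),r^{\lambda-1}P(\vartheta))$ into the differential operator of (9) defines an operator on this interval,

$$\mathcal A(\lambda,\sigma):(H^2\cap H_0^1)^2\times H^1\to(L^2)^2\times H^1 .$$

For $\sigma\ne1$ the homogeneous ordinary differential equations have a four-dimensional solution space. It is given by the Kolosov–Muskhelishvili formulas

$$\begin{aligned}u_1+iu_2&=\mu c_1\frac{\zeta^\lambda-\bar\zeta^\lambda}{\lambda}-c_2\,\zeta\bar\zeta^{\lambda-1}+c_3\bar\zeta^\lambda,\\ u_1-iu_2&=\mu c_2\frac{\bar\zeta^\lambda-\zeta^\lambda}{\lambda}-c_1\bar\zeta\zeta^{\lambda-1}+c_4\zeta^\lambda,\\ p&=-2\big(c_1\zeta^{\lambda-1}+c_2\bar\zeta^{\lambda-1}\big),\end{aligned}$$

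where $u_1,u_2$ are the Cartesian components and limits are taken at $\lambda=0$. The boundary conditions determine $c_3,c_4$ and require

$$\mu c_1\frac{\sin\lambda\omega}\lambda=c_2\sin\omega,\qquad\mu c_2\frac{\sin\lambda\omega}\lambda=c_1\sin\omega .$$

Hence, as in [4], $\mathcal A$ is invertible unless

$$\mu^2\,\frac{\sin^2\lambda\omega}{\lambda^2}-\sin^2\omega=0.\tag{10}$$

Put $g_\omega(\lambda)=\lambda|\sin\omega|/\sin\lambda\omega$. When $\mu=g_\omega(\lambda)$, take $(c_1,c_2)=(1,1)$ if $\omega<\pi$, and $(c_1,c_2)=(i,-i)$ if $\omega>\pi$. This gives a solution $(u^\lambda,p^\lambda)$ in the sector whose velocity vanishes on both sides, with

$$p^\lambda=\begin{cases}-4r^{\lambda-1}\cos(\lambda-1)\vartheta,&\omega<\pi,\\ \phantom{-}4r^{\lambda-1}\sin(\lambda-1)\vartheta,&\omega>\pi.\end{cases}\tag{11}$$

It is analytic in $\lambda$ and real for real $\lambda$. For $\omega<\pi$ and $\lambda=1$, it is a constant pressure with zero velocity.

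The function $g_\omega$ is strictly increasing on $[0,\pi/\omega)$. If $\lambda=x+iy$ with $0\le x\le s<\pi/\omega$ and $s>0$, then

$$|\sin\lambda\omega|^2=\sin^2x\omega+\sinh^2y\omega\ge\frac{\sin^2s\omega}{s^2}\,(x^2+y^2).$$

Consequently

$$|g_\omega(\lambda)|\le g_\omega(s)\quad\text{for }0\le\operatorname{Re}\lambda\le s,\quad\text{with equality only at }\lambda=s.\tag{12}$$

**Lemma 3.2.** (i) *Let $0<s\le1$. Uniformly for $\sigma$ in a compact set that avoids the spectrum of $\mathcal S$ and on which $|\mu|>G(s)$, we have $N_s(u,p)\lesssim\|F\|$.*

(ii) *Let $\Omega$ be convex. There is $\sigma_0>0$ such that, uniformly for $|\sigma|\le\sigma_0$, $\frac12\le s\le1$ and $|\mu|>G(s)$,*

$$N_s(u,p)\lesssim\Big(1+\frac{|\sigma|}{|\mu|-G(s)}\Big)\|F\|.$$

*Proof.* In both cases $\|\nabla u\|+\|p\|\lesssim\|F\|$. Also $\sigma\ne\frac12,1$, so the Dirichlet problem (9) is elliptic [4], and local $H^2\times H^1$ estimates hold away from the vertices. Multiplication by a cutoff at a vertex gives a compactly supported solution of finite energy in the sector. Its momentum and divergence data $F_1,F_0$ satisfy

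$$\|F_1\|+\|\nabla F_0\|+\|F_0/r\|\lesssim\|F\|.$$

We use two standard facts about elliptic problems in a sector [12], [14, Chap. 3]. Give $H^m$ of the interval the norm $\|\cdot\|_{H^m}+|\lambda|^m\|\cdot\|_{L^2}$. First, in any vertical strip, $\mathcal A^{-1}$ is bounded for large $|\operatorname{Im}\lambda|$. By perturbation this holds locally uniformly in $\sigma$. Second, if $\mathcal A$ is invertible for $0\le\operatorname{Re}\lambda\le s$, then the solution is obtained by applying $\mathcal A^{-1}$ to the Mellin transform of $(r^2F_1,rF_0)$ and inverting on the line $\operatorname{Re}\lambda=s$.

Invertibility in this strip follows from (10) and (12). The polar components of $\nabla(r^{\lambda-1}P)$ are $r^{\lambda-2}((\lambda-1)P,P')$. So define

$$J(\lambda)(U,P)=\big(U,(\lambda-1)P,P'\big)\in(H^2)^2\times L^2\times L^2 .$$

By Parseval's identity, the vertex contributes to $N_s$ at most a constant times $\|F\|\sup_{\operatorname{Re}\lambda=s}\|J\mathcal A^{-1}\|$. Compactness proves (i).

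In (ii), (12) shows that $\lambda=1$ is the only singular point of $\mathcal A(\lambda,0)$ with $0\le\operatorname{Re}\lambda\le1$. For small $\sigma_0$ it therefore suffices to bound $J\mathcal A^{-1}$ near $(\lambda,\sigma)=(1,0)$. There, variation of constants, Cramer's rule and (10) give

$$\mathcal A^{-1}=\frac{\mathcal R(\lambda,\sigma)}{\mu-g_\omega(\lambda)}$$

with $\mathcal R$ analytic. The range of $\mathcal R(1,0)$ lies in the kernel of $\mathcal A(1,0)$. That kernel consists of the constant pressures, which $J(1)$ annihilates. Since $g_\omega(1)=1$ and $g_\omega'(1)=1-\omega\cot\omega\ne0$, it follows that

$$\|J\mathcal R\|\lesssim|\lambda-1|+|\sigma|\lesssim|\mu-g_\omega(\lambda)|+|\sigma|.$$

Finally, $|\mu-g_\omega(\lambda)|\ge|\mu|-G(s)$ by (12). ∎

## 4. Convergence factors on polygons.

The function $\Phi$ in (3) is positive and continuous with values in $(0,\infty]$. It is strictly decreasing where it is finite. Since $z=1-\frac\alpha2+\frac\alpha2\mu$ and $0<\alpha<2$,

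$$|z|-\Phi(\theta)\le\tfrac\alpha2\big(|\mu|-G(1-\theta)\big)\qquad\text{whenever }\Phi(\theta)<\infty.\tag{13}$$

By [4], the numbers $\frac12-|\sin\omega|/(2\omega)$ belong to the spectrum of $\mathcal S$. Hence $\Phi(1)\le\rho_*$.

Lower bounds will come from the following identity, in which $v$ is smooth and supported away from the boundary and $v_h$ is its interpolant:

$$v_h^TB^Tp_h=(\nabla p,v)+(\nabla p,v_h-v)+(p-p_h,\operatorname{div}v_h).\tag{14}$$

**Lemma 4.1.** *Let $\omega$ be an angle of $\Omega$, let $0<\lambda<\min\{1,\pi/\omega\}$, and suppose that $\sigma=\frac12(1-g_\omega(\lambda))$ is nonzero and separated. There is a real $F\in L^2$ such that, for each $t\in(0,1)$ and all small $h$,*

$$|H(\sigma)[F]|_h\gtrsim h^{-t(1-\lambda)}.$$

*Proof.* Let $\chi(r)$ be a cutoff that equals one near the corner. Put

$$u=\chi u^\lambda,\qquad p=\sigma^{-1}\operatorname{div}u=\chi p^\lambda+\sigma^{-1}u^\lambda\cdot\nabla\chi,\qquad F=-\Delta u+\nabla p.\tag{15}$$

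Then (9) holds, and $F$ is bounded because it vanishes near the corner. Fix $s\in(t\lambda,\lambda)$. Since $N_s(u,p)<\infty$, Lemma 3.1 gives $\|p-p_h\|\lesssim h^s$.

Choose a smooth $v^0$, compactly supported in the open sector, with $(\nabla p^\lambda,v^0)=1$. Let $\ell=h^t$ and $v(x)=v^0(x/\ell)$. The three terms in (14) are $\ell^\lambda$, $O(h\ell^{\lambda-1})$ and $O(h^s)$, so the first dominates. Now use $\|v_h\|\lesssim\ell$ and (7). ∎

**Theorem 4.2.** *Let $\Omega$ be a polygon, under the assumptions of §3. Let $h\to0$ with $\log\tau/\log h\to\theta\in[0,1]$. If $\Phi(\theta)=\infty$, then $\rho_h(\tau)\to\infty$. Otherwise*

$$\rho_h(\tau)\ge\max\{\rho_h,\Phi(\theta)\}-o(1),$$

*and if also $\theta>0$, then*

$$\rho_h(\tau)=\max\{\rho_h,\Phi(\theta)\}+o(1).$$

*Proof.* Fix $\varepsilon>0$. For the upper bound, let $\hat\rho=\max\{\rho_h,\Phi(\theta)\}+\varepsilon$, and choose $\theta'\in(0,\theta)$ with $\Phi(\theta')\le\Phi(\theta)+\varepsilon/2$. By (8), for small $h$ the circle $|z|=\hat\rho$ lies in a fixed compact annulus on which

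$$|z|\ge\max\{\rho_*,\Phi(\theta')\}+\varepsilon/2 .$$

By (13), Lemma 3.2(i) applies there with $s=1-\theta'$. Lemma 3.1 then gives $\tau\|T(z)\|_2\lesssim\tau h^{-\theta'}\to0$ on the circle, and Lemma 2.1 gives $\rho_h(\tau)\le\hat\rho$.

For the lower bound, exact solves are admissible, so $\rho_h(\tau)\ge\rho_h$. This settles $\theta=1$, because $\Phi(1)\le\rho_*$. For $\theta<1$, take any $\theta'\in(\theta,1)$ such that $z=\Phi(\theta')$ is finite and different from one. If $z<\rho_h+\varepsilon$, then $\rho_h(\tau)>z-\varepsilon$.

For the remaining $h$, $\sigma$ is separated. Apply Lemma 4.1 with $\lambda=1-\theta'$, with an angle attaining $G(\lambda)$, and with $t\theta'>\theta$. The real vector $\xi=[F]$ satisfies

$$|\xi|_h\lesssim1,\qquad\tau|T(z)\xi|_h\gtrsim\tau h^{-t\theta'}\to\infty .$$

Lemma 2.2 gives $\rho_h(\tau)\ge z$ for small $h$. Finally let $\varepsilon\to0$ and $z\to\Phi(\theta)$. ∎

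If there is a reentrant corner, $G$ increases from $G(0)<1$ to infinity. There is then a unique $\theta_c\in(0,1)$ with $G(1-\theta_c)=1$, and it does not depend on $\alpha$. Theorem 4.2 and its proof give the following result.

**Corollary 4.3.** *Let $\Omega$ have a reentrant corner. If $\tau=h^\theta$ with $\theta>\theta_c$, then $\limsup_{h\to0}\rho_h(\tau)<1$. If $\theta<\theta_c$, or if $\tau>0$ is fixed, then for all small $h$ there is a linear inner solver that passes the test and makes (2) diverge geometrically for some initial guess.*

For the L-shaped domain, $1-\theta_c=0.5444\ldots$ is the positive root of $\sin(3\pi s/2)=s$.

On a convex polygon $\Phi(0)=1$, so Theorem 4.2 does not decide whether a fixed tolerance gives convergence. If $\omega_0$ is the smallest angle, then

$$1-\Phi(\theta)=c_*\theta+O(\theta^2),\qquad c_*=\tfrac\alpha2\,(1-\omega_0\cot\omega_0)>0 .$$

**Theorem 4.4.** *Let $\Omega$ be a convex polygon, under the assumptions of §3, and put $\theta=\log\tau/\log h$. Then*

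$$\frac{1-\rho_h(\tau)}{1-\max\{\rho_h,\Phi(\theta)\}}\to1\qquad\text{as }\tau\to0,\text{ uniformly for }h\le\tau .$$

*In particular, there is $\tau_0>0$ such that $1-\rho_h(\tau)\simeq\log\tau/\log h$ uniformly for $h\le\tau\le\tau_0$.*

*Proof.* It suffices to treat sequences along which $\theta$ converges. Theorem 4.2 covers positive limits. So let $\tau\to0$ and $\theta\to0$; we must show that $1-\rho_h(\tau)\sim c_*\theta$. Fix $\eta\in(0,\frac14]$ and put $L=\log(1/h)$. Implied constants below do not depend on $\eta$, and each assertion holds sufficiently far along the sequence.

*Upper bound for $\rho_h(\tau)$.* Let $a=(1-\eta)\theta$ and $\mu_a=G(1-a)$, so that $1-\mu_a\simeq a$. On the circle $|z|=\Phi(a)$, $\sigma$ is separated, and $D:=|\mu|-\mu_a\ge0$ by (13). The identity

$$|z|^2=1-\tfrac\alpha2+\tfrac\alpha2\big(|\mu|^2-(4-2\alpha)|\sigma|^2\big)$$

shows that the expression in parentheses is constant on the circle. Comparison with the point $\mu=\mu_a$ gives

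$$|\sigma|^2\lesssim D+a^2.\tag{16}$$

We bound $\|T\|_2\lesssim1+|\sigma|\,\|H\|_2$ by Lemmas 3.1 and 3.2, in three cases.

1. If $|\sigma|\ge\sigma_0$, then $|\mu|-1$ is bounded below by a positive constant, by (16). Part (i) with $s=1$ gives $\|T\|_2\lesssim1$.
2. If $|\sigma|<\sigma_0$ and $D\ge2(1-\mu_a)$, then $|\mu|-1\ge D/2\gtrsim|\sigma|^2$. Part (ii) with $s=1$ gives $\|T\|_2\lesssim1$.
3. Otherwise $|\sigma|^2\lesssim a$. Take $s=1-a-1/L$, so that $|\mu|-G(s)\gtrsim1/L$. Part (ii) gives $\|T\|_2\lesssim(1+aL)h^{-a}$.

Thus $\tau\|T\|_2\lesssim\tau^\eta(1+\log(1/\tau))\to0$ on the circle. Lemma 2.1 gives $\rho_h(\tau)\le\Phi((1-\eta)\theta)$.

*Lower bound for $\rho_h(\tau)$.* We use a complex exponent at the corner of angle $\omega_0$. Now let

$$a=\frac\theta{1-2\eta},\qquad y=\sqrt{\eta a},\qquad\nu=-a+iy,\qquad\lambda=1+\nu,\qquad\mu=g_{\omega_0}(\lambda).$$

Then $a\le y$ and $|\sigma|\simeq|\nu|\simeq y\to0$. In particular $\sigma$ is separated, and

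$$|z|\ge\operatorname{Re}z=1-c_*a+O(\eta a).\tag{17}$$

Since $u^\lambda$ vanishes at $\lambda=1$, we have $|D^ju^\lambda|\lesssim y\,r^{1-a-j}$ for $j\le2$. By (11), $|p^\lambda|\lesssim r^{-a}$ and $|\nabla p^\lambda|\lesssim y\,r^{-1-a}$.

Use (15) with the slowly varying cutoff $\chi=\chi_0(a\log(r_0/r))$. Here $r_0$ is small and fixed, and $\chi_0$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $|D^j\chi|\lesssim ar^{-j}$ for $j=1,2$. Hence $|F|\lesssim ar^{-1-a}$, with support in $r_0e^{-1/a}\le r\le r_0$, and $|D^2u|+|\nabla p|\lesssim yr^{-1-a}$. Integration gives $N_s\lesssim1$ for $s=1-(1+\eta)a$. With Lemma 3.1 we obtain

$$\|F\|\lesssim a^{1/2},\qquad\|p-p_h\|\lesssim h^{1-(1+\eta)a}.\tag{18}$$

Let $|c|=1$, $\varphi=\arg(-c(z-1)\nu)$ and $\ell=h^{1-\eta}$. Take the radial field

$$v=r^{-1}\,\psi_1(\vartheta)\,\psi_2\big(a\log(r/\ell)\big)\cos(\varphi+y\log r)\,e_r,$$

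where $\psi_1$ and $\psi_2$ are fixed nonnegative bump functions on $(-\omega_0/2,\omega_0/2)$ and $(0,1)$. Since $aL\ge\log(1/\tau)\to\infty$, we have $\chi=1$ on the supports of $v$ and $v_h$. There, $\partial_rp=-4\nu r^{\nu-1}(1+O(y^2))$. Substitute $t=a\log(r/\ell)$ and put $\varphi'=\varphi+y\log\ell$. Because $y/a\to\infty$, we get, uniformly in $c$,

$$\operatorname{Re}\big(c(z-1)(\nabla p,v)\big)\gtrsim\frac{y^2\ell^{-a}}a\int_0^1e^{-t}\psi_2(t)\big(\cos^2(\varphi'+ty/a)+O(y^2)\big)\,dt\gtrsim\eta\,\ell^{-a}.$$

Moreover $|v-v_h|\lesssim hr^{-2}$, $\|\nabla v_h\|\lesssim\ell^{-1}$ and $\|v_h\|\lesssim a^{-1/2}$. By (18), the last two terms of (14) are $O(h^\eta\ell^{-a})$ and $O(h^{\eta-2\eta a}\ell^{-a})$, and so are negligible. With $\xi=[F]$, it follows that

$$|\operatorname{Re}(c(z-1)H(\sigma)\xi)|_h\gtrsim\eta\,a^{1/2}\ell^{-a}\ge\eta\,a^{1/2}\tau^{-1-\eta},\qquad|\xi|_h\lesssim a^{1/2}.$$

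Since $\eta\tau^{-\eta}\to\infty$, the hypothesis of Lemma 2.2 holds. By (17), $1-\rho_h(\tau)\le(c_*+O(\eta))\theta$. Letting $\eta\to0$ in the two bounds completes the proof. ∎

Elman and Golub stress the total inner work as the measure of performance. A version of it that does not refer to a particular solver is the number of digits of inner residual reduction requested per digit gained by the outer iteration,

$$\mathcal W_h(\tau)=\frac{\log\tau}{\log\rho_h(\tau)},$$

with $\mathcal W_h(\tau)=\infty$ if $\rho_h(\tau)\ge1$.

**Corollary 4.5.** *On every polygon, $\inf_{0<\tau\le1/2}\mathcal W_h(\tau)\simeq\log(1/h)$ for small $h$.*

*Proof.* The choice $\tau=h$ gives the upper bound. Since $\rho_h(\tau)\ge\rho_h\gtrsim1$, the lower bound follows once $1-\rho_h(\tau)\lesssim\theta=\log\tau/\log h$. This is trivial when $\theta$ is bounded below. For small $\theta$ it follows from Corollary 4.3 or Theorem 4.4, because $\rho_h(\tau)$ is nondecreasing in $\tau$. ∎

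## 5. Classical inner iterations.

The solvers in Lemma 2.2 are constructed to perform badly. We now consider two standard kinds of iteration for $Ax=b$, each started at zero and stopped the first time that $\|Ax-b\|_2\le\tau\|b\|_2$:

1. a splitting method $x^{j+1}=x^j+N^{-1}(b-Ax^j)$ with $N+N^T-A\ge c_0\|N\|_2I$, where $c_0>0$ is independent of $h$;
2. the unpreconditioned conjugate residual method, for which we set $c_0=1$.

The first kind includes Gauss–Seidel, SOR with a fixed parameter in $(0,2)$, and sufficiently damped Jacobi iteration.

**Lemma 5.1.** *The vector $x$ returned by either method satisfies*

$$c_0\tau\|b\|_2\|x\|_2\le\mathcal J(x):=2b^Tx-x^TAx .$$

*Proof.* For a splitting method, a step $d=x^{j+1}-x^j$ increases $\mathcal J$ by

$$d^T(N+N^T-A)d\ge c_0\|Nd\|_2\|d\|_2\ge c_0\tau\|b\|_2\|d\|_2,$$

because $Nd$ is a residual that failed the test. Summing over the steps gives the result.

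For the second method, let $y_j$, $t_j$, $d_j$ and $a_j$ be the iterates, residuals, directions and step lengths of the conjugate gradient method. The residuals are orthogonal, and [9]

$$y_j=\sum_{i<j}a_id_i,\qquad\mathcal J(y_j)=\sum_{i<j}a_i\|t_i\|_2^2,\qquad d_i=\|t_i\|_2^2\sum_{l\le i}\frac{t_l}{\|t_l\|_2^2}.$$

By orthogonality, the $i$th conjugate residual iterate is a convex combination of $y_0,\dots,y_i$, with residual norm $m_i=(\sum_{l\le i}\|t_l\|_2^{-2})^{-1/2}$. Also $\|d_i\|_2=\|t_i\|_2^2/m_i$. If the method stops at step $n$, then $m_i>\tau\|b\|_2$ for $i<n$. Hence $y_0,\dots,y_n$ satisfy the asserted inequality. So do their convex combinations, since $\mathcal J$ is concave. ∎

Let the largest angle of $\Omega$ be $\omega>\pi$, and put $s=\pi/\omega\in(\frac12,1)$. We recall the decomposition of the solution of $-\Delta U=F$, $U\in H_0^1(\Omega)^2$, for $F\in L^2$ [7, Chap. 4]. It is the sum of an $H^2$ function and of localized terms $\mathbf c_j\operatorname{Re}\zeta_j^{\pi/\omega_j}$, one for each reentrant corner. The $H^2$ part and the coefficients $\mathbf c_j\in\mathbb R^2$ are bounded linear functions of $F$. Let $\mathbf c(F)$ be the coefficient at a chosen corner of angle $\omega$. It is nonzero for all $F$ outside a closed subspace of codimension two, and thus for a dense set of smooth $F$.

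**Theorem 5.2.** *Let $\Omega$ have a reentrant corner, under the assumptions of §3. Let $f=[F]$ with $F\in L^2$ and $\mathbf c(F)\ne0$. Run (2) from $u_0=0$, $p_0=0$ with one of the inner iterations above. For every sufficiently small fixed $\tau>0$ there is $c>0$ such that, for all small $h$,*

$$\|p_1\|\ge c,\qquad\|\nabla(u_k-u_1)\|+\|p_k-kp_1\|\le h^{1/2}\quad\text{for }1\le k\le c\log(1/h).$$

The pressure that solves (1) is bounded in $L^2$. So the velocity stalls after one step, while the pressure error grows to a size of order $\log(1/h)$.

*Proof.* We have $Au_1=f+\delta_0=[\tilde F]$ with $\|\tilde F-F\|\lesssim\tau\|F\|$. For small $\tau$, therefore, $|\mathbf c(\tilde F)|\simeq1$. Let $-\Delta U=\tilde F$ and $P=-\alpha\operatorname{div}U$. Cutting off the singular terms of $U$ at radius $\ell\le1$ gives functions $P_\ell$ with

$$\|P-P_\ell\|+\ell\|\nabla P_\ell\|\lesssim\ell^s.\tag{19}$$

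The same cutoff with $\ell=h$ gives $\|\nabla(U-u_1)\|\lesssim h^s$, and a discrete pressure $\tilde p$ with $\|P-\tilde p\|+h\|\nabla\tilde p\|\lesssim h^s$. Since $Qp_1=\alpha Bu_1$, (6) yields $\|p_1-P\|\lesssim h^s$.

Near the chosen corner, $P$ is the sum of a function bounded in $H^1$ and of $P^0=-\alpha\,\mathbf c(\tilde F)\cdot\nabla\operatorname{Re}\zeta^s$, where $|\nabla P^0|\simeq r^{s-2}$. Let $\psi\geq0$ be a fixed bump function in the open sector, and let $v_h$ interpolate $(\psi\nabla P^0)(x/\ell)$. The singular part contributes to $(\nabla P,v_h)$ a term of order $\ell^s$, with error $O(h\ell^{s-1})$. The regular part contributes $O(\ell)$. Thus, when $\ell$ and $h/\ell$ are small enough,

$$|(P,\operatorname{div}v_h)|\gtrsim\ell^s,\qquad\|\nabla v_h\|\lesssim1,\qquad\|v_h\|\lesssim\ell.\tag{20}$$

Taking $\ell$ fixed shows that $\|P\|\gtrsim1$, and hence $\|p_1\|\gtrsim1$.

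Put

$$E_k=kh^s+\|\nabla(u_k-u_1)\|+\|p_k-kP\|,$$

so that $E_1\lesssim h^s$. We claim that $E_{k+1}\le KE_k$ whenever $E_k$ is below a positive threshold, where $K$ and the threshold are independent of $h$ and $k$. Since $b_k=-\delta_0-A(u_k-u_1)-B^Tp_k$, every discrete velocity $v$ satisfies

$$v^Tb_k=k(P,\operatorname{div}v)+O\big(\|v\|+E_k\|\nabla v\|\big).\tag{21}$$

Define $\ell$ by $k\ell^s=\Lambda E_k$, with $\Lambda$ a large constant. Then $h/\ell$ is small, and $\ell$ is small if $E_k$ is. From (20) and (21) we get $|b_k|_h\gtrsim k\ell^{s-1}$. Now apply Lemma 5.1, together with (19) at a scale $\ell'=\Lambda'\ell\le1$ and (21):

$$\tau k\ell^{s-1}\|x_k\|+\|\nabla x_k\|^2\lesssim x_k^Tb_k\lesssim k(\ell')^{s-1}\|x_k\|+\big(k(\ell')^s+E_k\big)\|\nabla x_k\|.$$

Choose $\Lambda'$, depending on $\tau$, so large that the first term on the right is absorbed on the left. Then $\|\nabla x_k\|\le K'E_k$, with $K'$ independent of $h$ and $k$.

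The pressure update is

$$p_{k+1}=p_k+p_1+\alpha Q^{-1}B(u_{k+1}-u_1)-\alpha Q^{-1}Cp_k .$$

By (6) and the inverse inequality,

$$\|Q^{-1}Cp_k\|\lesssim h\|\nabla p_k\|\lesssim\|p_k-k\tilde p\|+kh\|\nabla\tilde p\|\lesssim E_k .$$

This proves the claim. Hence $E_k\lesssim K^kh^s$ for as long as this bound is small. Since $s>\frac12$, the theorem follows. ∎

*Remark 5.1.* The theorem describes a transient and does not assert eventual divergence. It does not cover the inner solvers tested in [6], namely optimally tuned SOR, preconditioned conjugate gradients and multigrid.

## 6. Scaling the residual.

In the examples above, the Euclidean norm of $b_k$ is dominated by a small neighborhood of a corner, so a solver can pass the test while neglecting the rest of the domain. We now discount that neighborhood. Let $d=2$ or $3$, put

$$w(x)=h+\operatorname{dist}(x,\partial\Omega),$$

and let $W$ be the diagonal matrix of the values of $w$ at the velocity nodes. Replace the test in (2) by

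$$\|W\delta_k\|_2\le\tau\|Wb_k\|_2.\tag{22}$$

Write $|b|_w=|Wb|_h$. The values of $w$ on any element patch are comparable. Hence $|[F]|_w\lesssim\|wF\|$, and every $b$ equals $[F]$ for some $F$ with $\|wF\|\lesssim|b|_w$. Hardy's inequality $\|v/w\|\lesssim\|\nabla v\|$ holds on $H_0^1(\Omega)$ [7], and it implies $\|b\|_{A^{-1}}\lesssim|b|_w$.

**Lemma 6.1.** *If $\sigma$ is separated and stays away from $1$, then $|H(\sigma)b|_w\lesssim|b|_w$ for all $b$.*

*Proof.* For pairs $X=(u,p)$ and $Y=(v,q)$, let $\|Y\|_*=\|\nabla v\|+\|q\|$ and

$$\mathcal LX=(-\Delta u+\nabla p,\ \sigma p-\operatorname{div}u),\qquad\mathcal B(X,Y)=\langle\mathcal LX,Y\rangle .$$

For discrete pairs, let

$$\mathcal B_h(X,Y)=\mathcal B(X,Y)-q^TCp+\sigma\big(q^TQp-(p,q)\big).$$

In this proof pressures may have nonzero mean. Eliminating the velocity and using separation gives the stability estimate

$$\|\nabla u\|+\inf_{c\in\mathbb C}\|p-c\|\lesssim\sup_Y\frac{|\mathcal B_h(X,Y)|}{\|Y\|_*}\tag{23}$$

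for discrete $X$ and $Y$. Write $b=[F]$ with $\|wF\|\lesssim|b|_w$, and let $X_h=(u_h,p_h)$ be the discrete solution of (9). Then $\mathcal B_h(X_h,Y)=(F,v)$ for all discrete $Y$, and $\|X_h\|_*\lesssim\|wF\|$. We must bound $\|w\nabla p_h\|$.

Take a point at distance $8R$ from the boundary, with $h/R$ sufficiently small. Rescale lengths and velocities so that $R=1$; this leaves (23) and Hardy's inequality unchanged. We keep the name $h$ for the rescaled mesh width, and write $D_t$ for the ball of radius $t$ about the point. We claim that

$$\|\nabla p_h\|_{L^2(D_{1/2})}\lesssim E:=\|F\|_{L^2(D_4)}+\|u_h\|_{H^1(D_4)}+\|p_h\|_{L^2(D_4)}.\tag{24}$$

Let $\chi\in C_c^\infty(D_2)$ equal one on $D_1$, and put $X=I_h(\chi X_h)$, where $I_h$ is nodal interpolation. The superapproximation estimates [15] are

$$\|\chi v-I_h(\chi v)\|_{H^1}\lesssim h\|v\|_{H^1(D_3)},\qquad\|\chi q-I_h(\chi q)\|\lesssim h\|q\|_{L^2(D_3)} .$$

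Also $\|v\|_{L^2(D_4)}\lesssim\|\nabla v\|$ by Hardy's inequality. We move $\chi$ from the first argument of $\mathcal B_h$ to the second. In $\mathcal B$ this is done by the product rule. In $\mathcal B_h-\mathcal B$ it costs $O(hE\|q\|)$, because $\chi$ is constant up to $O(h)$ on each element. The result is

$$\mathcal B_h(X,Y)=\langle\mathcal F,Y\rangle+O(hE\|Y\|_*)\qquad\text{for discrete }Y,\tag{25}$$

where

$$\mathcal F=\big(\chi F-2(\nabla\chi\cdot\nabla)u_h-u_h\Delta\chi+p_h\nabla\chi,\ -u_h\cdot\nabla\chi\big),\qquad\|\mathcal F\|_{L^2\times H^1}\lesssim E.$$

Both $X$ and $\mathcal F$ are supported in $D_3$. Given a smooth $Y$, cut it off between $D_3$ and $D_4$ and insert its interpolant in (25). With (6), this gives

$$|\langle\mathcal LX-\mathcal F,Y\rangle|\lesssim hE\,\|Y\|_{C^2}.\tag{26}$$

The symbol of $\mathcal L$ has determinant $(\sigma-1)|\xi|^{2d}$. Let $\mathcal E$ be convolution with its fundamental matrix, smoothly truncated to the unit ball. Then $\mathcal E$ maps $L^2\times H^1$ boundedly to $H^2\times H^1$, and

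$$\mathcal L\mathcal E=I-\mathcal Z,\qquad\mathcal E\mathcal L=I-\mathcal Z',$$

where $\mathcal Z$ and $\mathcal Z'$ have smooth kernels supported in the unit ball. Define

$$\tilde X=X-\mathcal E(\mathcal LX-\mathcal F)=\mathcal E\mathcal F+\mathcal Z'X .$$

This pair is supported in $D_4$ and is $O(E)$ in $H^2\times H^1$. By (26), $\mathcal L\tilde X-\mathcal F=\mathcal Z(\mathcal LX-\mathcal F)$ is $O(hE)$ pointwise. Hence the Scott–Zhang interpolant $\tilde X_h$ of $\tilde X$ also satisfies (25). By (23), the pressures of $X$ and $\tilde X_h$ differ by $O(hE)$ in $L^2$, up to a constant. The pressure of $\tilde X_h$ has gradient $O(E)$ in $L^2$, and $X=X_h$ on $D_{1/2}$. The inverse inequality now proves (24).

Undo the scaling and sum the squares of (24) over a Whitney covering. In the remaining boundary layer of width $O(h)$, use the inverse inequality. We obtain

$$\|w\nabla p_h\|\lesssim\|wF\|+\|\nabla u_h\|+\|u_h/w\|+\|p_h\|\lesssim\|wF\| .$$

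Since $H(\sigma)b=[\nabla p_h]$, the lemma follows. ∎

**Theorem 6.2.** *Let $\Omega$ be a Lipschitz polygon or polyhedron, under the assumptions of §3. For every $\varepsilon\in(0,1)$ there are $\tau_\varepsilon>0$ and $K$, independent of $h$, such that the following holds for all small $h$. If the test (22) is used with $\tau\le\tau_\varepsilon$, then every run has convergence factor at most $\rho_h+\varepsilon$. If moreover $f=[F]$ and the initial guesses are zero, then*

$$\|\nabla e_k\|+\|\epsilon_k\|\le K(\rho_h+\varepsilon)^k\|F\|,\qquad k\ge0 .$$

*Proof.* On the circle $|z|=\hat\rho=\rho_h+\varepsilon$, $\sigma$ is separated. By (8), it also stays away from $1$ when $h$ is small. Lemma 6.1 bounds $H$ and $T$ on this circle in the norm $|\cdot|_w$, independently of $h$. So Lemma 2.1 applies for a tolerance $\tau_\varepsilon$ independent of $h$, and gives the first assertion. For zero initial guesses it also gives

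$$\|\delta_k\|_{A^{-1}}\lesssim|b_k|_w\lesssim\hat\rho^{\,k}\|F\|.$$

By (5), $\|\epsilon_{k+1}\|_Q\le\rho_h\|\epsilon_k\|_Q+O(\hat\rho^{\,k}\|F\|)$, and the initial errors are $O(\|F\|)$ by stability. Summing the geometric series bounds $\epsilon_k$, and the second identity in (5) bounds $e_k$. ∎

With (22), the measure $\mathcal W_h$ of Corollary 4.5 is thus bounded independently of $h$ for a suitable fixed tolerance, and the transient of Theorem 5.2 cannot occur.
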